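# Sharp Data–Depth–Dimension Trade-offs for Generating Exact Projections of Linear Programs with Random Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can shrink a linear program (LP) by generating a projection matrix for it. We determine how far this reduction can go without losing the optimum, for LPs with $N$ bounded variables, few constraints, and i.i.d. columns with continuous costs. We consider generators that are trained on $n\le N$ columns and exchange information between variables through $L$ rounds of finite-precision pooling. Under a stability condition, which holds whenever the constraint coefficients take finitely many values, the dimension can be reduced by the factor $n^{1-2^{-(L+1)}}$, up to logarithms. This exponent is minimax optimal when $L$ is fixed, $n\ge N^{\Omega(1)}$, and each round pools $N^{o(1)}$ bits. For $n=N$, it is optimal on every smooth packing distribution, even if the distribution is known. On these distributions, $(1+o(1))\log_2\log N$ rounds of polylogarithmic size are necessary and sufficient for polylogarithmic dimension. On a natural family of random packing LPs, the equivariant layers of Iwata & Sakaue (2025) attain the optimal exponent with constant width and a polynomial-size readout.

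## 1. Introduction

LPs in resource allocation often have far more variables than constraints. Restricting the variables to a $K$-dimensional subspace gives a smaller LP, which any solver can handle. The subspace may be random (Akchen & Mišić, 2024) or learned from past instances (Sakaue & Oki, 2024). Iwata & Sakaue (2025) generate it separately for each instance with a permutation-equivariant network. With four layers, they obtained good solutions of packing LPs with 100,000 variables and 50 constraints.

The generalization bounds for these methods compare training quality with test quality. They do not say whether a small network can find a good subspace at all. In particular, they leave open how small $K$ can be, what another layer buys, and what happens when the test LP is larger than all the training data.

We answer these questions for exact recovery of the optimum, in LPs with bounded variables, few constraints, and i.i.d. columns. Under the assumptions of Section 5, the optimal dimension with $n\le N$ training columns and $L$ pooling rounds is

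$$K=\frac{N^{1+o(1)}}{n^{\,1-2^{-(L+1)}}}.\tag{1}$$

Thus one training LP of the test size gives dimensions of about $N^{1/2},N^{1/4},N^{1/8},\dots$ after $0,1,2,\dots$ rounds.

The square roots arise as follows. Suppose that $k$ variables are undecided. One round measures the resource consumption at a trial vector of dual prices. The training data predict how the undecided variables respond to a change of prices, with error about $\sqrt k$. Hence about $\sqrt k$ variables remain undecided. The main difficulty is to show that no other pooled statistics, and no other subspaces, can do better.

We prove four results. 1) A learning method achieves (1) for every stable distribution, without solving any training LP. 2) On every smooth packing distribution, generators with small pooled messages need $K\ge N^{2^{-(L+1)}-o(1)}$, regardless of training. 3) For such generators, the dependence on $n$ in (1) is minimax optimal. 4) Constant-width equivariant layers attain the optimal exponent on packing LPs with i.i.d. entries, uniform costs, and suitable capacities.

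## 2. Related Work

Generalization bounds are known for shared projections (Sakaue & Oki, 2024) and generated projections (Iwata & Sakaue, 2025; Iwata & Futami, 2025). Ye & Bennouna (2026) learn a shared subspace that preserves exact optima over a fixed feasible region. In our setting, the whole constraint matrix changes between instances. Chen et al. (2023) prove that graph neural networks can approximate LP solutions, without relating depth to reduced dimension.

Our upper bound combines several known ideas. Fixing all variables outside a small core goes back to Balas & Zemel (1980). Portnoy & Koenker (1997) use a subsample to aggregate the decided observations in quantile regression. Repeated square roots drive interpolation search (Yao & Yao, 1976), and the first refinement corresponds to the remainder in Bahadur's (1966) representation. Correcting a sample model by a full gradient is the idea of Shamir et al. (2014), and Chen et al. (2019) give a multi-round estimator for quantile regression. We also use disagreement regions from active learning (Hanneke, 2007) and a proximity argument in the style of Cook et al. (1986).

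Our lower bounds use round elimination (Miltersen et al., 1998) in an order-independent aggregation model similar to that of Feldman et al. (2010). The closest known result is that finding the median of a randomly ordered stream in polylogarithmic space takes $\Theta(\log\log N)$ passes (Chakrabarti et al., 2008; Guha & McGregor, 2009). The order $\log\log N$ is therefore familiar for one constraint. For pooling, we obtain the exact exponent at each number of rounds and its dependence on the training size. Our bounds allow arbitrary output subspaces, and the depth bound holds for any fixed number of constraints.

## 3. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. An instance $\pi=(c,A,b)$, with $A\in[-1,1]^{M\times N}$, is the LP

$$\text{maximize }\ c^\top x\quad\text{subject to }\ Ax\le b,\quad x\in[0,1]^N.\tag{2}$$

Its $j$th *column* is $\xi_j=(a_j,c_j)$, and its optimal value is $\mathrm{OPT}$. For $P\in\mathbb R^{N\times K}$, let $u(P,\pi)$ be the optimal value under the additional restriction $x\in\operatorname{Im}P$. We call $P$ *exact* if $\operatorname{Im}P$ contains an optimal solution of (2).

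For a price vector $\lambda\in\mathbb R^M$, define the profitable columns and their total demand by

$$H_\lambda=\{(a,c):c>a^\top\lambda\},\qquad D(\lambda)=\sum_{j:\,\xi_j\in H_\lambda}a_j .$$

If (2) is feasible, let $\lambda^*$ minimize the dual function $b^\top\lambda+\sum_j(c_j-a_j^\top\lambda)_+$ over $\lambda\ge0$. Put $r_j=c_j-a_j^\top\lambda^*$. By strong duality, every feasible $x$ satisfies

$$\mathrm{OPT}-c^\top x=\lambda^{*\top}(b-Ax)+\sum_j|r_j|\,\bigl|x_j-1\{r_j>0\}\bigr|.\tag{3}$$

## 4. Proposed Method

### 4.1. Problem Formulation

All columns are drawn independently from an unknown distribution $\mu$. Throughout, the conditional law of $c$ given $a$ has no atoms. The training LPs may have any sizes and contain $n$ columns in total. The test LP has $N\ge n$ columns and a deterministic right-hand side $b=N\beta$, which need not be known during training. We write $d(\lambda)=\mathbb E[a\,1_{H_\lambda}]$.

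Almost surely, the costs are distinct and no $\lambda$ satisfies $c_j=a_j^\top\lambda$ for $M+1$ columns. Indeed, given the $a_j$, the latter would confine those costs to a proper subspace. Hence, by (3), every optimal $x^*$ satisfies

$$\|Ax^*-D(\lambda^*)\|\le M.\tag{4}$$

### 4.2. Model

An *$(L,S,K)$-generator*, with $S\ge1$, computes

$$s_t=\bigoplus_{j=1}^N\phi_t(\xi_j;s_1,\dots,s_{t-1}),\qquad t=1,\dots,L,$$

and outputs the matrix whose $j$th row is $g(\xi_j;s_1,\dots,s_L)\in\mathbb R^K$. In each round, $\oplus$ is the operation of a commutative monoid with at most $2^S$ elements. Examples are coordinatewise sums and maxima of fixed-point numbers. The maps $\phi_t$ and $g$ are arbitrary measurable functions. They may depend on $N$, $b$, the training data, and a random seed.

This model includes the permutation equivariant LP (PELP) networks of Iwata & Sakaue (2025). These keep an embedding for each variable, constraint, and entry of $A$. A layer applies shared affine maps, followed by an activation, to the following inputs:

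- An entry reads itself, its variable, its constraint, and its row and column averages.
- A variable reads itself, the average over variables, and its column average.
- A constraint reads itself, the average over constraints, and its row average.

A shared readout network maps the embedding of a variable, together with the maximum over its column, to a row of $P$.

By induction, all embeddings attached to column $j$ are functions of $\xi_j$, $b$, and the averages over variables taken so far. Suppose that the width is $H$, and that features pooled over variables have $B$ fixed-point bits and are summed exactly. The network is then a generator with $S=O(MH(B+\log N))$. Only layers that pool over variables count as rounds. The bounds $x\in[0,1]^N$ are implicit and are not rows of $A$.

### 4.3. Training

Training consists of storing the empirical demand $d_{\rm tr}(\lambda)$, the average of $a\,1_{H_\lambda}$ over the training columns. Let $d_{\rm te}(\lambda)$ be the corresponding test average, with each summand rounded to a multiple of $1/N$. One round with $S=O(M\log 2N)$ evaluates $d_{\rm te}$ at one price vector.

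We measure violation of the optimality conditions by

$$\operatorname{res}_\beta(v,\lambda)=\min\{\|v+y-\beta\|:\ y\ge0,\ y^\top\lambda=0\}.$$

This is a 1-Lipschitz function of $v-\beta$. The columns left undecided by a set $V$ of prices form the set

$$\operatorname{Dis}(V)=\Bigl\{(a,c):\ \inf_{\lambda\in V}a^\top\lambda\le c\le\sup_{\lambda\in V}a^\top\lambda\Bigr\}.$$

Algorithm 1 has parameters $\Gamma\ge1$ and $\gamma=C_1(M\log 2n+\log(1/\delta))/n$, where $C_1$ is a large absolute constant.

> **Algorithm 1.** Generating a projection matrix.
>
> 1. Set $V_{-1}=\mathbb R^M_{\ge0}$, $p_{-1}=1$, and $e_0=0$.
> 2. For $t=0,\dots,L$:
>    - Set $\eta_t=\sqrt{\gamma p_{t-1}}$ and $p_t=4\Gamma\eta_t$.
>    - Set $V_t=\{\lambda\in V_{t-1}:\operatorname{res}_\beta(d_{\rm tr}(\lambda)+e_t,\lambda)\le3\eta_t\}$. If it is empty, return $P=0$.
>    - If $t<L$, choose $\lambda_t\in V_t$, pool $d_{\rm te}(\lambda_t)$, and set $e_{t+1}=d_{\rm te}(\lambda_t)-d_{\rm tr}(\lambda_t)$.
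> 3. Set $K=1+\lceil3p_LN\rceil$. Give column $(a,c)$ the row $(1,0,\dots,0)$ if $c>\sup_{\lambda\in V_L}a^\top\lambda$, the row $(0,1,c,\dots,c^{K-2})$ if $(a,c)\in\operatorname{Dis}(V_L)$, and the zero row otherwise.

Each $V_t$ is a union of faces of an arrangement of $n+M$ hyperplanes. The algorithm therefore takes polynomial time for fixed $M$; we do not optimize this time.

## 5. Theoretical Analysis

### 5.1. Settings

Let $\Lambda(\beta,r)=\{\lambda\ge0:\operatorname{res}_\beta(d(\lambda),\lambda)\le r\}$. Our first condition says that a small change in the resources changes the status of few columns.

**Definition 5.1.** The distribution $\mu$ is *$\Gamma$-stable at $\beta$* if $\mu(\operatorname{Dis}(\Lambda(\beta',r)))\le\Gamma r$ whenever $r>0$ and $\|\beta'-\beta\|\le1/\Gamma$.

**Definition 5.2.** The distribution $\mu$ is a *smooth packing distribution at $\beta$* if the following hold.

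- We have $a\in[0,1]^M$, and $c$ has a uniformly bounded conditional density $f(\cdot\mid a)$.
- Some $\lambda^\circ$ with positive entries satisfies $d(\lambda^\circ)=\beta$.
- For some $\alpha>0$ and all $\lambda$ near $\lambda^\circ$, we have $\mathbb E[\|a\|_1f(a^\top\lambda\mid a)\,aa^\top]\succeq\alpha I$.

An example is the uniform distribution on $[0,1]^{M+1}$ with $\beta=\mathbf 1/4$.

**Proposition 5.3.** *(a) Suppose that $a$ takes values in a finite set $\mathcal A$. Let $\kappa$ be the largest $\ell_\infty$ operator norm of the inverse of a nonsingular $M\times M$ submatrix of $[\mathcal A,I]$. Then $\mu$ is $2\kappa|\mathcal A|$-stable at every $\beta$.*

*(b) A smooth packing distribution at $\beta$ is $\Gamma$-stable at $\beta$ for some finite $\Gamma$.*

Part (a) requires neither a cost density nor a unique dual solution, and it allows equalities written as pairs of inequalities. For unit-capacity flow problems on random multigraphs, total unimodularity gives $\Gamma\le2M^3$.

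### 5.2. Upper Bound

**Theorem 5.4.** *Let $n\le N$, $\Gamma\ge1$, and $\delta\in(0,1/2]$. From $n$ training columns, one can construct an $(L,O(M\log2N),K)$-generator with*

$$K\le2+3N\left(\frac{16C_1\Gamma^2\,(M\log2n+\log(1/\delta))}{n}\right)^{1-2^{-(L+1)}}$$

*and the following property. If $\mu$ is $\Gamma$-stable at $\beta$, then $\operatorname{Im}P$ contains every optimal solution of the test LP, with probability at least $1-\delta$ over the training and test columns.*

Appendix A proves Proposition 5.3 and Theorem 5.4.

### 5.3. Lower Bounds

Below, $o(1)$ refers to $N\to\infty$ and is uniform over generators and admissible $n,L,S,K$. The first lower bound holds for each distribution separately and also quantifies the loss.

**Theorem 5.5.** *Fix $M$, $\beta$, and a smooth packing distribution $\mu$ at $\beta$. Suppose that*

$$N^{2^{-L}}\ge(S\log^{4M+6}N)^3,\qquad K\le K_0:=\frac{N^{2^{-(L+1)}}}{S\log^{4M+6}N}.$$

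*Then every $(L,S,K)$-generator, even one that depends on $\mu$, satisfies*

$$\mathrm{OPT}-u(P,\pi)\ge\frac{(K_0/K)^2}{N}$$

*with probability $1-o(1)$.*

The case $K=1$ covers networks that predict the solution directly. The second lower bound describes test LPs that are larger than the training data.

**Theorem 5.6.** *Let $M=1$ and $a\equiv1$. Suppose that $n\le N$ and*

$$n^{2^{-L}}\ge(S\log^{14}N)^3,\qquad K\le\frac{N}{n^{1-2^{-(L+1)}}\,S\log^{14}N}.$$

*For every method that learns an $(L,S,K)$-generator from $n$ columns, there are $b\ge0$ and a cost density for which $P$ is exact with probability $o(1)$.*

Both theorems are proved in Appendix B.

**Corollary 5.7.** *(a) Fix $L$. Let $N^{\Omega(1)}\le n\le N$ and $M,\Gamma,S\le N^{o(1)}$, with $\Gamma\ge2$ and $S$ at least a large constant times $M\log N$. Consider the smallest $K$ for which some learning method is exact with probability at least $1/2$ for all $\Gamma$-stable pairs $(\mu,\beta)$ with $\beta\ge0$. This $K$ satisfies (1).*

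*(b) Fix a smooth packing distribution at $\beta$, and let $n=N$. Then $\lceil\log_2\log N\rceil$ rounds give exactness with probability $1-o(1)$ and $K,S=O(\log N)$. Exactness with probability $1/2$ and polylogarithmic $K,S$ requires $\log_2\log N-O(\log\log\log N)$ rounds.*

*Proof.* The upper bounds follow from Theorem 5.4 and Proposition 5.3. The instances of Theorem 5.6, padded with zero rows, are 2-stable, which proves (a). For (b), Theorem 5.5 applies unless $N^{2^{-L}}$ is polylogarithmic. ∎

### 5.4. Attainment by Equivariant Layers

Let the entries of $A$ be i.i.d. from a fixed nonconstant distribution on $[0,1]$ with mean $\bar a$. Let the costs be independent of $A$ and uniform on $[0,1]$. Put

$$G=\mathbb E[aa^\top]=\operatorname{Var}(A_{11})I+\bar a^2\mathbf 1\mathbf 1^\top .$$

Then $d(\lambda)=\bar a\mathbf 1-G\lambda$ whenever $\lambda\ge0$ and $\|\lambda\|_1\le1$. Since $G^{-1}$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, a Newton step is an equivariant linear layer.

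**Theorem 5.8.** *In this setting, fix $M$ and $\beta=\bar a\mathbf 1-G\lambda^\circ$, where $\lambda^\circ$ has positive entries and $\|\lambda^\circ\|_1<1$. For every $N$ and $L$, there is a ReLU PELP network with constant width, a polynomial-size readout, and*

$$K=O\bigl(N^{2^{-(L+1)}}\log N\bigr)$$

*that is exact with probability $1-o(1)$. Only $L$ layers pool over variables, and their pooled features may be rounded to $O(\log N)$ bits. The network has $5L+3$ layers if $A$ is binary, and $O((L+1)\log N)$ layers in general.*

The proof is in Appendix C. The choice $\beta=\mathbf 1/4$ is admissible for both uniform and fair binary entries. All distributions in this theorem are smooth, so for fixed $L$ its exponent is optimal by Theorem 5.5.

## 6. Conclusion

For stable LPs with i.i.d. columns, bounded variables, and few constraints, we determined the optimal exponent of exact dimension reduction in terms of training size and pooling depth. With enough data, each round takes the square root of the dimension. Beyond the training size, the dimension must in the worst case grow almost linearly with the LP.

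The lower bounds concern exact or very accurate solutions, and do not rule out a good objective ratio with smaller $K$. They do not cover attention between all pairs of variables. The optimal dependence on $M$ remains open, as does whether gradient training finds the weights of Theorem 5.8.

## A. Upper Bound

### A.1. Uniform Deviations

**Lemma A.1.** *Let $(\xi_j,v_j)\in\mathbb R^{M+1}\times[-1,1]^M$, $j\le m$, be i.i.d., and put $\omega=(M\log2m+\log(1/\delta))/m$. With probability at least $1-\delta$, every intersection $B$ of two open or closed halfspaces satisfies*

$$\Bigl\|\frac1m\sum_jv_j1_B(\xi_j)-\mathbb E[v1_B(\xi)]\Bigr\|=O\Bigl(\sqrt{\omega\Pr(\xi\in B)}+\omega\Bigr),$$

*with an absolute implied constant.*

*Proof.* Consider a class of sets with growth function $\mathcal N$, and put $\omega'=\log(8\mathcal N(2m)/\delta)/m$. With probability $1-\delta$, every set of probability $p$ has empirical frequency $p\pm O(\sqrt{\omega'p}+\omega')$. This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).

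Apply it to the sets $\{\xi\in B,\ \pm v^{(i)}>\tau\}$, where $v^{(i)}$ is a coordinate of $v$. Here $\mathcal N(2m)=(2m)^{O(M)}$. Integrating over $\tau\in[0,1]$ gives the claim. ∎

### A.2. Proof of Proposition 5.3

Take $\lambda,\lambda'\in\Lambda(\beta',r)$, with minimizers $y,y'$ in the definition of $\operatorname{res}$. Put $h=\lambda'-\lambda$ and $v=d(\lambda)-d(\lambda')+y-y'$. Then

$$\|v\|\le2r,\qquad h_i(y_i-y_i')=\lambda_i'y_i+\lambda_iy_i'\ge0.\tag{5}$$

(a) For $a_0\in\mathcal A$, let $z_{a_0}=\mu(H_\lambda\cap\{a=a_0\})-\mu(H_{\lambda'}\cap\{a=a_0\})$. If $z_{a_0}\ne0$, then $z_{a_0}a_0^\top h>0$.

The vector $w=(z,y-y')$ solves $[\mathcal A,I]w=v$. Consider the polyhedron of solutions whose coordinates are zero or have the sign of the corresponding coordinate of $w$. A recession direction $w'$ satisfies $h^\top[\mathcal A,I]w'=0$, and every term of this sum is nonnegative. Hence the $\mathcal A$-part of $w'$ vanishes, and then so does the rest.

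The polyhedron is therefore a polytope. Its vertices are basic solutions, so $\|w\|\le2\kappa r$. Since the conditional cost laws have no atoms, the mass of $\operatorname{Dis}(\Lambda(\beta',r))\cap\{a=a_0\}$ is the supremum of $|z_{a_0}|$ over $\lambda,\lambda'$. Summing over $a_0$ proves (a).

(b) For arbitrary $\lambda$ and $h$,

$$h^\top(d(\lambda)-d(\lambda+h))=\int_0^1\mathbb E\bigl[(a^\top h)^2f(a^\top(\lambda+sh)\mid a)\bigr]ds.\tag{6}$$

The integrand is nonnegative, and it is at least $\alpha\|h\|^2/M$ when $\lambda+sh$ is near $\lambda^\circ$. For two points of $\Lambda(\beta',r)$, (5) bounds the left side by $2Mr\|h\|$.

Apply this first to $\lambda^\circ$ and any point of $\Lambda(\beta,2/\Gamma)$. It shows that this set lies in any prescribed neighborhood of $\lambda^\circ$ once $\Gamma$ is large. If $r\le1/\Gamma$ and $\|\beta'-\beta\|\le1/\Gamma$, this set contains $\Lambda(\beta',r)$. A second application shows that $\Lambda(\beta',r)$ has diameter $O(r)$. The density bound gives $\mu(\operatorname{Dis}(\Lambda(\beta',r)))=O(r)$, with a constant independent of $\Gamma$. The case $r>1/\Gamma$ is trivial. ∎

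### A.3. Proof of Theorem 5.4

If $16\Gamma^2\gamma\ge1$, use the rows $(1,c_j,\dots,c_j^{N-1})$, which give $\operatorname{Im}P=\mathbb R^N$. Otherwise use Algorithm 1. Then

$$p_t=(16\Gamma^2\gamma)^{1-2^{-(t+1)}}\ge\gamma,\qquad\eta_t\ge\gamma,\qquad\sqrt\gamma\le1/\Gamma .$$

By Lemma A.1, with probability $1-\delta/2$, both $\hat d=d_{\rm tr}$ and $\hat d=d_{\rm te}$ satisfy

$$\|(\hat d-d)(\lambda)\|\le\sqrt\gamma,\qquad\|(\hat d-d)(\lambda)-(\hat d-d)(\lambda')\|\le\sqrt{\gamma p}\tag{7}$$

for all $\lambda,\lambda'$ and all $p\ge\max\{\gamma,\mu(H_\lambda\triangle H_{\lambda'})\}$. The rounding error is absorbed in $C_1$. There is nothing to prove for an infeasible test LP. For a feasible one, (3) and (4) give $\operatorname{res}_\beta(d_{\rm te}(\lambda^*),\lambda^*)\le(M+1)/N\le\gamma$.

Let $o_0=0$ and $o_t=(d_{\rm te}-d)(\lambda_{t-1})$, so that $\|o_t\|\le\sqrt\gamma$. We show by induction that

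$$\lambda^*\in V_t\subseteq\Lambda(\beta-o_t,4\eta_t),\qquad\mu(\operatorname{Dis}(V_t))\le p_t.\tag{8}$$

Every $\lambda\in V_{t-1}$ satisfies

$$\|d_{\rm tr}(\lambda)+e_t-d(\lambda)-o_t\|\le\eta_t,\qquad\|d_{\rm te}(\lambda)-d(\lambda)-o_t\|\le\eta_t .$$

For $t=0$, this is the first bound in (7). For $t\ge1$, it is the second, because $H_\lambda\triangle H_{\lambda_{t-1}}\subseteq\operatorname{Dis}(V_{t-1})$. The two inequalities together give $\lambda^*\in V_t$, and the first gives the inclusion. Stability gives the measure bound, proving (8).

The set $V_L$ depends on the test LP, so we count its undecided columns with a net. Take an $\eta_L$-net of the cube of radius $\sqrt\gamma$ around $\beta$, with at most $(3\sqrt n)^M$ points. By (8), $\operatorname{Dis}(V_L)\subseteq\operatorname{Dis}(\Lambda(\beta',5\eta_L))$ for some net point $\beta'$. Each of these fixed sets has measure at most $5p_L/4$. Since $p_LN\ge\gamma n$, Chernoff's bound shows that all of them contain at most $3p_LN$ test columns, with probability $1-\delta/2$.

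The costs are distinct, so the last $K-1$ columns of $P$ span all vectors supported on the undecided variables. By (3) and $\lambda^*\in V_L$, every optimal solution agrees with the first column of $P$ on the other variables. ∎

## B. Lower Bounds

We construct nested cubes of prices that contain the dual optimum. Each cube is located by fluctuations of columns outside it. Consequently, a pooled value carries almost no information about the columns that the next cube leaves undecided.

### B.1. A Common Setting

Put $\ell=\log N$. There are $m\le N$ i.i.d. *items*. Each has a position $(a,c)\in[0,1]^M\times\mathbb R$, a load $v\in[0,1]^M$, a flag *hidden* or *public*, and possibly further data. The generator pools over the hidden items. Its maps may depend on the public items and an independent seed.

In this appendix, $D(\lambda)$ is the total load in $H_\lambda$, and $d=\mathbb ED/m$. Let $b$ be deterministic, and let $Q_0$ be a cube with center $\lambda^\circ$ and radius $w_0\le1$. We assume the following for prices in $Q_0$, with $M$ and the positive constants $w_0,\alpha,C$ independent of $N$.

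- **(A1)** $\Pr(H_\lambda\triangle H_{\lambda'})\le C\|\lambda-\lambda'\|$ and $\|d(\lambda)-d(\lambda')\|\ge\alpha\|\lambda-\lambda'\|$.
- **(A2)** $\mathbb E[vv^\top1\{\text{hidden}\}1_{H_\lambda\setminus H_{\lambda+h\mathbf 1}}]\succeq\alpha hI$ for $h>0$.
- **(A3)** With probability $1-o(1)$, a point $\lambda^*$ satisfies $\|\lambda^*-\lambda^\circ\|\le w_0/4$ and $\|D(\lambda^*)-b\|\le M$.

Let $\mathcal E$ be the event on which the conclusion of (A3) holds, every set in (A2) with $mh\ge\ell^2$ contains at least $\alpha mh/2$ hidden items, and throughout $Q_0$,

$$\|D(\lambda)-D(\lambda')-m(d(\lambda)-d(\lambda'))\|=O\Bigl(\sqrt{\ell m\|\lambda-\lambda'\|}+\ell\Bigr).\tag{9}$$

By Lemma A.1, $\Pr(\mathcal E)=1-o(1)$.

Set $T=S\ell^{2M+4}$, $k_0=mw_0$, and $k_{t+1}=\sqrt{k_t}/T$. Assume that $m^{2^{-L}}\ge T^3\ell^6$. For large $N$, the $k_t$ decrease and

$$k_L\ge w_0m^{2^{-L}}/T^2\ge T\ell^5,\qquad2^L\le\ell.\tag{10}$$

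### B.2. Nested Cubes

Let $Q$ be an axis-parallel cube with lowest corner $\lambda^-$ and highest corner $\lambda^+$. Its *size* is $m$ times its radius. Define

$$U(Q)=H_{\lambda^+},\qquad R(Q)=H_{\lambda^-}\setminus H_{\lambda^+}.$$

Since $a\ge0$, passing to a subcube enlarges $U$ and shrinks $R$. Let $\hat\lambda(Q)$ be the lexicographically first minimizer over $Q$ of

$$F_Q(\lambda)=\|D(\lambda^+)+m(d(\lambda)-d(\lambda^+))-b\|.$$

Given $Q$, it is determined by the items in $U(Q)$.

A *lattice cube* of size $k$ has its center in $\frac{k}{4m}\mathbb Z^M$. A *chain* is a sequence of such cubes in which the lowest corner of each is the highest corner of the next. The lattice cubes of size $k$ inside a cube of size $k'\ge k$ split into $O((k'/k)^{M-1})$ chains, since each maximal chain starts within $O(1)$ lattice steps of the boundary.

Given $Q_t$ of size $k_t$, let $W_t$ be the cube of size $\ell^2\sqrt{k_t}$ centered at $\hat\lambda(Q_t)$. For $t<L$, let $Q_{t+1}$ be the lattice cube of size $k_{t+1}$ whose center is nearest to $\hat\lambda(W_t)$. The construction stops as soon as one of the following checks fails.

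- **(C1)** $W_t$ lies in the cube concentric with $Q_t$ of half its radius.
- **(C2)** $R(Q_t)\cap U(W_t)$ contains at least $\alpha k_t/4$ hidden items.
- **(C3)** For $t<L$: $Q_{t+1}\subseteq W_t$, and $F_{W_t}\le Ck_{t+1}$ at the center of $Q_{t+1}$.

**Lemma B.1.** *On $\mathcal E$, for large $N$, no check fails, and $\lambda^*$ lies within a quarter of the radius from the center of every $Q_t$ and $W_t$.*

*Proof.* Suppose that $\lambda^*$ lies in a cube $Q\subseteq Q_0$ of size $k\ge\ell$. By (9), $F_Q(\lambda^*)=O(\sqrt{\ell k})$. The same bound holds at $\hat\lambda(Q)$, so (A1) gives $m\|\hat\lambda(Q)-\lambda^*\|=O(\sqrt{\ell k})$.

We induct, starting from (A3). For $Q=Q_t$, this error is $o(\ell^2\sqrt{k_t})$, and $\ell^2\sqrt{k_t}=o(k_t)$ by (10). This proves the claim for $W_t$ and (C1). The count in $\mathcal E$, applied with $mh=k_t/2$, gives (C2).

For $Q=W_t$, the error is $O(\sqrt{\ell^3Tk_{t+1}})=o(k_{t+1})$. Rounding moves the center by at most $k_{t+1}/(8m)$. As $d$ is $C$-Lipschitz, (C3) and the claim for $Q_{t+1}$ follow. ∎

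### B.3. Round Elimination

Let $X_t$ be the multiset of hidden items in $R(Q_t)$. The *history* $\mathcal H_t$ consists of the seed, the public items, $Q_t$, the items in $U(Q_t)$, the number $|X_t|$, and $s_1,\dots,s_t$. If the construction stops before reaching $Q_t$, the history records only this fact and $X_t=\emptyset$.

We say that $X_t$ is *fresh* if, given the history, its items are i.i.d. from the law of a hidden item conditioned on $R(Q_t)$. Let $Y_t$ be the total load of $X_t\cap U(W_t)$.

**Lemma B.2.** *Suppose that (C1) holds and $X_t$ is fresh. Conditionally on $\mathcal H_t$ and the items in $R(W_t)$, every $z\in\mathbb R^M$ and $r\ge1$ satisfy*

$$\Pr\bigl(\text{(C2) holds and }\|Y_t-z\|\le r\bigr)=O\bigl((r/\sqrt{k_t})^M\bigr).$$

*Proof.* The conditioning fixes the number of hidden items in $R(Q_t)\setminus R(W_t)$. We may assume that it is at least $\alpha k_t/4$, since otherwise (C2) fails. These items are i.i.d., and each contributes $\zeta=v1_{U(W_t)}$ to $Y_t$.

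Let $Q_t$ have center $\lambda$ and radius $w$. By (C1), the region $R(Q_t)\setminus R(W_t)$ contains both

$$H_{\lambda+w\mathbf 1/2}\setminus H_{\lambda+w\mathbf 1}\quad\text{and}\quad H_{\lambda-w\mathbf 1}\setminus H_{\lambda-w\mathbf 1/2}.$$

The first set lies in $U(W_t)$, and the second is disjoint from it. Thus (A1) and (A2) give $\mathbb E\zeta\zeta^\top\succeq\Omega(1)I$ and $\Pr(\zeta=0)=\Omega(1)$. By Cauchy–Schwarz,

$$\operatorname{Cov}(\zeta)\succeq\Pr(\zeta=0)\,\mathbb E\zeta\zeta^\top\succeq\Omega(1)I.$$

For an independent copy $\zeta'$ and $\|\theta\|\le1/M$, it follows that

$$|\mathbb Ee^{i\theta^\top\zeta}|^2=\mathbb E\cos\theta^\top(\zeta-\zeta')\le e^{-\Omega(\|\theta\|^2)}.$$

Esseen's (1966) inequality states that

$$\sup_z\Pr(\|Y_t-z\|\le1)=O_M(1)\int_{\|\theta\|\le1/M}|\mathbb Ee^{i\theta^\top Y_t}|\,d\theta .$$

The right side is $O(k_t^{-M/2})$. Covering a cube of radius $r$ by $O(r^M)$ unit cubes completes the proof. ∎

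**Lemma B.3.** *Replacing $X_L$ by fresh items changes the law of $(\mathcal H_L,X_L)$ by $o(1)$ in total variation.*

*Proof.* Let $\varepsilon_t$ be the corresponding distance at stage $t$, so that $\varepsilon_0=0$. We prove $\varepsilon_{t+1}\le2\varepsilon_t+O(\ell^{-2})$. This suffices because $2^L\le\ell$.

*Step 1: the next round depends on a short summary of $X_t$.* For a multiset $X$, define

$$\sigma(X)=\Bigl(\bigoplus_{\xi\in X}\phi_i(\xi;s_1,\dots,s_{i-1})\Bigr)_{i=1}^{t+1}.$$

The map $\sigma$ is determined by $\mathcal H_t$ and takes at most $2^{LS}$ values.

There are finitely many possible cubes $Q_t$. For each such cube $q$, the event that the construction reaches $Q_t=q$ is determined by the items in $U(q)$, because all regions inspected on the way lie in $U(q)$. Hence, given all of $\mathcal H_t$ except the pooled values, $X_t$ is independent of the hidden items outside $U(Q_t)\cup R(Q_t)$.

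The event that $s_1,\dots,s_t$ take specified values involves $X_t$ only through the corresponding $\sigma(X_t)$. So the independence persists given $\mathcal H_t$ and $\sigma(X_t)$. In particular, the law of $s_{t+1}$ given $(\mathcal H_t,X_t)$ depends only on $(\mathcal H_t,\sigma(X_t))$. Define this law arbitrarily at values of probability zero.

We can therefore obtain $(\mathcal H_{t+1},X_{t+1})$ from $(\mathcal H_t,X_t)$ by a Markov kernel: continue the construction, and draw $s_{t+1}$ from that law. In Steps 2 and 3, we apply this kernel to a fresh $X_t$.

*Step 2: the summary says little about the next cube.* Split $X_t$ into $X=X_t\cap R(W_t)$ and the remainder $X'$. Fix $|X|$ and a history for which (C1) holds. Then $X$ and $X'$ are independent, and $X'$ determines $Q_{t+1}$ and the remaining checks.

Write $\operatorname{Ent}$ for Shannon entropy. For a lattice cube $q\subseteq W_t$ of size $k_{t+1}$, put

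$$I_q=\operatorname{Ent}\bigl(\sigma(X)\mid X\cap U(q)\bigr)-\operatorname{Ent}\bigl(\sigma(X)\mid X\cap(U(q)\cup R(q))\bigr)\ge0 .$$

If $q'$ follows $q$ in a chain, then $U(q')=U(q)\cup R(q)$. The sum of $I_q$ along a chain therefore telescopes and is at most $LS$. Hence

$$\sum_qI_q=O\bigl((\ell^2T)^{M-1}LS\bigr).$$

By (C3), reaching $Q_{t+1}=q$ confines $Y_t$ to a fixed cube of radius $O(k_{t+1})$. By Lemma B.2, this has probability $O(T^{-M})$. Counting stopped runs as zero, we obtain

$$\mathbb EI_{Q_{t+1}}=O(\ell^{2M-2}LS/T)=O(\ell^{-5}).$$

*Step 3: the remaining items are nearly fresh.* Reveal $X'$, which determines $q=Q_{t+1}$. Then reveal $X\cap U(q)$ and $|X\cap R(q)|$. At this point $X_{t+1}=X\cap R(q)$ has the fresh law. Since $X$ is independent of $X'$, the conditional mutual information between $X_{t+1}$ and $\sigma(X)$ is at most $I_q$.

By Pinsker's and Jensen's inequalities, also revealing $\sigma(X)$ changes the conditional law of $X_{t+1}$ by $O(\ell^{-2})$ in expected total variation. Because $\sigma(X_t)=\sigma(X)\oplus\sigma(X')$, the history $\mathcal H_{t+1}$ is a function of the revealed data and independent randomness. The same bound therefore holds given only $\mathcal H_{t+1}$.

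Finally, using the true $X_t$ changes the output law of the kernel by at most $\varepsilon_t$. It also changes the refreshed version of that law by at most $\varepsilon_t$. The triangle inequality gives the recursion. ∎

### B.4. Proof of Theorem 5.5

Take the test columns as items, all hidden, with $v=a$ and $m=N$. Choose a small cube $Q_0$ of positive prices around $\lambda^\circ$. The density bound and (6) give (A1). Integrating the last condition of Definition 5.2 along the direction $\mathbf 1$ gives (A2).

For (A3), note that $b-D(\lambda)$ is a subgradient of the dual function. By (6) and Lemma A.1, with probability $1-o(1)$, its inner product with $\lambda-\lambda^\circ$ is positive whenever $\|\lambda-\lambda^\circ\|=w_0/4$. By convexity, every dual optimum $\lambda^*$ then lies within $w_0/4$ of $\lambda^\circ$. It is positive, so $Ax^*=b$, and (4) gives (A3).

The hypotheses imply $N^{2^{-L}}\ge T^3\ell^6$. By (10), for large $N$,

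$$k:=\frac{\sqrt{k_L}}{K\ell^{2M-1}}\ge\ell^2\frac{K_0}{K}\ge\ell^2 .$$

Let $E$ be the restriction of $\operatorname{Im}P$ to the columns in $R(W_L)$. It has dimension at most $K$ and is determined by $\mathcal H_L$ and those columns. Call a lattice cube $q\subseteq W_L$ of size $k$ *represented* if some $x\in E$ satisfies

$$\sum_{j:\,\xi_j\in R(W_L)\setminus R(q)}\|a_j\|_1\,\bigl|x_j-1\{\xi_j\in U(q)\}\bigr|\le k/\ell.\tag{11}$$

Let $\mathcal F$ be the event that no check fails and the following hold, with a sufficiently large constant in (ii):

(i) Every lattice cube $q\subseteq W_L$ of size $k$ has $\sum_{\xi_j\in R(q)}\|a_j\|_1\ge\alpha k$.

(ii) The center $\lambda$ of some represented cube satisfies $\|D(\lambda)-b\|=O(k)$.

This event is determined by $(\mathcal H_L,X_L)$.

*A small loss implies $\mathcal F$.* Suppose that $\mathcal E$ holds and $\mathrm{OPT}-u(P,\pi)\le k^2/(2N\ell)$. Property (i) follows from (9) and (A1). By Lemma B.1, the lattice cube $q$ centered nearest to $\lambda^*$ lies in $W_L$. Every column outside $R(q)$ has $|r_j|\ge k\|a_j\|_1/(2N)$, so (3) shows that $q$ is represented. Then (9) gives (ii).

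*Few cubes are represented.* Assume (i), and consider a chain $q_1,q_2,\dots$. For an interior index $i$, let $\psi_i(x)$ be the average of $x$ over $R(q_{i-1})$ minus its average over $R(q_{i+1})$, both weighted by $\|a_j\|_1$.

Take the represented interior indices in one residue class modulo 3, with witnesses $x^{(i')}$. The sets used by the corresponding $\psi_i$ are disjoint and avoid every $R(q_{i'})$. Also, $\psi_i$ maps the indicator of $U(q_{i'})$ to $1\{i=i'\}$. Hence (11) gives

$$\sum_i\bigl|\psi_i(x^{(i')})-1\{i=i'\}\bigr|\le\frac1{\alpha\ell}<1 .$$

The matrix $(\psi_i(x^{(i')}))$ is strictly diagonally dominant, so the witnesses are linearly independent. Each chain thus has at most $3K+2$ represented cubes.

*The event $\mathcal F$ is unlikely.* Let $X_L$ be fresh, and condition on $\mathcal H_L$ and the columns in $R(W_L)$. This fixes the represented cubes and whether (i) holds. At the center of each cube, $D$ equals $Y_L$ plus a fixed vector. Lemma B.2 and a union bound give

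$$\Pr(\mathcal F)=O\left(K\Bigl(\frac{\ell^2\sqrt{k_L}}{k}\Bigr)^{M-1}\Bigl(\frac{k}{\sqrt{k_L}}\Bigr)^M\right)=O(1/\ell).$$

By Lemma B.3, the true probability of $\mathcal F$ is $o(1)$. Since $k^2/(2N\ell)\ge(K_0/K)^2/N$, the theorem follows. ∎

### B.5. Proof of Theorem 5.6

If $N\le2n\ell^3$, apply Theorem 5.5 with uniform costs and $\beta=1/2$. Otherwise, put $\rho=N/(2n\ell)\ge\ell^2$. We choose $\mu$ at random and bound the average success probability.

*The distribution.* For $i\le n$, draw $z_i$ uniformly from $[0,1]$ and $\nu_i$ uniformly from $[1,2]$, all independently. Component $i$ of $\mu$ has mass $\nu_i/(2n\ell)$ and is uniform on $[z_i,z_i+N^{-3}]$. The remaining mass is uniform on $[-2,-1]$.

The $n$ components have total mass at most $1/\ell$. A binomial variable with success probability $p$ is within total variation $p$ of the Poisson variable with the same mean (Barbour & Hall, 1984). At cost $2/\ell$, we may therefore make the component counts independent given $\mu$. Component $i$ then has $\mathrm{Poisson}(\nu_i\rho)$ test columns and $\mathrm{Poisson}(\nu_i/(2\ell))$ training columns. Capping each test count at $\lfloor4\rho\rfloor$ costs a further $ne^{-\Omega(\rho)}=o(1)$.

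*Reduction to the common setting.* Make each component, together with its columns, one item, so that $m=n$. Its position is $(1,z_i)$, and its load is its test count divided by $4\rho$. It is public exactly when it has a training column. The negative-cost columns are read from independent i.i.d. sequences, which we include in the seed along with the randomness that orders the training columns.

The training data are then determined by the public items and the seed. Each round can be simulated by pooling over the test columns of hidden items and also counting them, since the count determines the number of negative-cost columns. This takes at most $2S\ell$ bits, which we use in place of $S$ in Section B.1. The hypotheses give $n^{2^{-L}}\ge T^3\ell^6$.

Let the LP have $b=\lfloor2\rho n\,\mathbb Ev\rfloor$, and use $b/(4\rho)$ in place of $b$ in Sections B.1–B.3. The position is independent of the load and flag, and $\mathbb E[v^21\{\text{hidden}\}]=\Omega(1)$. Thus $d(\lambda)=(1-\lambda)\mathbb Ev$, and (A1) and (A2) hold with $\lambda^\circ=1/2$ and $w_0=1/4$. The function $D$ has jumps of size at most one. With probability $1-o(1)$, it crosses $b/(4\rho)$ within $1/16$ of $1/2$, which gives (A3).

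*Few values of $Y_L$ allow exactness.* With probability $1-o(1)$, the component intervals are disjoint and $\mathcal E$ holds. Write $W_L=[\lambda^-,\lambda^+]$. By Lemma B.1 and (9),

$$4\rho D(\lambda^+)<b<4\rho D(\lambda^-).$$

The unique optimum selects the $b$ columns of highest cost. Among the test columns of items in $R(W_L)$, it therefore selects the highest $r=b-4\rho D(\lambda^+)\ge1$.

These indicator vectors are linearly independent for different $r$. Given $\mathcal H_L$ and the items in $R(W_L)$, the corresponding rows of $P$ are fixed, so at most $K$ values of $r$ permit exactness. Equivalently, the integer $Z=4\rho Y_L$ must belong to a specified set of at most $K$ values.

*Each value is unlikely.* Let $X_L$ be fresh. Then $Z=Z_1+\dots+Z_J$, where the $Z_i\in[0,4\rho]$ are i.i.d. and independent of $J$. Check (C2) depends only on $J$ and implies $J\ge1$.

For a hidden item, $\nu_i$ has density at most 2. Every value $y$ below the cap thus satisfies

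$$\Pr(Z_1=y)\le2\int_0^\infty e^{-\nu\rho}\frac{(\nu\rho)^y}{y!}\,d\nu=\frac2\rho .$$

The cap itself has probability $e^{-\Omega(\rho)}\le2/\rho$. Conditioning on $Z_2,\dots,Z_J$ gives, for $J\ge1$,

$$\Pr(Z=z\mid J)\le\frac2\rho\Pr(z-4\rho\le Z-Z_1\le z\mid J)\le\frac2\rho\Pr(|Z-z|\le4\rho\mid J).$$

By Lemma B.2, each value of $Z$ occurs together with (C2) with probability $O(1/(\rho\sqrt{k_L}))$. Lemma B.3 and (10) now bound the probability of exactness by

$$o(1)+O\Bigl(\frac{K}{\rho\sqrt{k_L}}\Bigr)\le o(1)+O\Bigl(\frac{KS\ell^8\,n^{1-2^{-(L+1)}}}{N}\Bigr)=o(1).$$

Some fixed $\mu$ has success probability at most this average. ∎

## C. Proof of Theorem 5.8

Write $\ell=\log N$ and $\operatorname{clip}(z)=z_+-(z-1)_+$.

*Layers.* The first layer stores the entries of $\lambda_0=G^{-1}(\bar a\mathbf 1-b/N)=\lambda^\circ$ at the constraints. The inputs are nonnegative and are copied forward. Given $\lambda_t$, the network performs five operations.

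1. Entry $(i,j)$ computes $A_{ij}\lambda_{t,i}$.
2. Variable $j$ uses its column average to compute $\tilde r_j=c_j-a_j^\top\lambda_t$ and $\tilde x_j=\operatorname{clip}(N\tilde r_j)$. Each is stored as a difference of two ReLU outputs.
3. Entry $(i,j)$ computes $A_{ij}\tilde x_j$.
4. Constraint $i$ reads its row average $\tilde d_i$. This is the only pooling over variables.
5. The constraints compute $\lambda_{t+1}=\lambda_t+G^{-1}(\tilde d-\beta)$, using the average over constraints.

After $L$ repetitions, operations 1 and 2 are performed once more.

If $A_{ij}\in\{0,1\}$, then $A_{ij}z=(z+A_{ij}-1)_+$ for $z\in[0,1]$. Each operation is then one layer, for a total of $5L+3$. In general, we use Yarotsky's (2017) ReLU construction, which approximates multiplication on $[0,1]^2$ within $N^{-2}$ with constant width and depth $O(\ell)$. It uses no pooling.

*Accuracy.* By Lemma A.1, with probability $1-o(1)$, every slab $|c-a^\top\lambda|\le w$ contains $O(Nw+\ell)$ columns. The value $\tilde x_j$ differs from $1_{H_{\lambda_t}}(\xi_j)$ only in such a slab with $w=2/N$. Hence $\tilde d=D(\lambda_t)/N+O(\ell/N)$, even if the pooled features are rounded to multiples of $1/N$.

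Work also on the event $\mathcal E$ from Section B.4, taking $Q_0$ inside the region where $d(\lambda)=\bar a\mathbf 1-G\lambda$. Put $\Delta=D/N-d$, which by Lemma A.1 we may assume is uniformly $O(\sqrt{\ell/N})$. Since $\beta=d(\lambda^*)+\Delta(\lambda^*)+O(1/N)$, we have $\|\lambda_0-\lambda^*\|=O(\sqrt{\ell/N})$. For $\lambda_t\in Q_0$, we also have

$$G(\lambda_{t+1}-\lambda^*)=\Delta(\lambda_t)-\Delta(\lambda^*)+O(\ell/N).$$

By (9) and induction, for a sufficiently large constant $C'$,

$$\|\lambda_t-\lambda^*\|\le\tau_t:=(C'\ell/N)^{1-2^{-(t+1)}}.$$

In particular, all iterates stay in $Q_0$.

Let $\tau=(M+1)\tau_L$. The final values satisfy $|\tilde r_j-r_j|\le\tau$. The number of columns with $|\tilde r_j|<2\tau$ is $O(N\tau)=O(N^{2^{-(L+1)}}\ell)$. Take $K-1$ to be this bound.

*Readout.* Let $h_0,\dots,h_{N^3}$ be the piecewise linear hat functions on the grid of mesh $N^{-3}$ in $[0,1]$. The first coordinate of row $j$ is $\operatorname{clip}(1/2+\tilde r_j/(2\tau))$. The other coordinates are

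$$\sum_{k=0}^{N^3}\min\bigl\{h_k(c_j),\ \operatorname{clip}(2-|\tilde r_j|/\tau)\bigr\}\,(1,k,\dots,k^{K-2}).$$

This is a ReLU network of polynomial size. If $|\tilde r_j|\ge2\tau$, the sum vanishes, and the first coordinate equals the optimal $x_j^*$ by (3).

With probability $1-o(1)$, all costs are more than $2N^{-3}$ apart. Each of the remaining $J\le K-1$ sums is then a positive combination of one or two consecutive Vandermonde rows, and different sums use disjoint sets of nodes. Order the sums by cost and keep their first $J$ coordinates. By multilinearity, the resulting determinant is a positive combination of positive Vandermonde determinants.

The last $K-1$ columns of $P$ therefore span all vectors supported on the variables with $|\tilde r_j|<2\tau$. Hence $x^*\in\operatorname{Im}P$. ∎
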